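# Overlap Characterizes the Error of Structured Variational Inference for Smooth Posteriors with Bounded Local Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured variational inference approximates a posterior $p$ by a distribution that factorizes over groups of latent variables. We study the smallest Kullback–Leibler error $\Delta$ of such an approximation when $p$ itself does not factorize. Suppose that $\log p$ has a Lipschitz gradient and is the sum of a separable strongly concave term and an interaction that is Lipschitz in each group (bounded local fields). The posterior may be multimodal. We prove that $\Delta$ is within a constant factor of $-\log\sup_r\int\sqrt{pr}$, where $r$ ranges over factorized densities. The factor depends only on the smoothness, concavity and field bounds, and not on the dimension. Under the same assumptions, $\Delta$ is at most a constant times the mutual information between two random halves of the groups, and importance weighting needs a number of samples exponential in $\Delta$ to reduce the gap by more than a constant factor. These conclusions also hold when Talagrand's transport inequality replaces the field condition. In that case, a local search on marginal entropies finds a grouping of bounded group size whose error is within a dimension-free factor of the best, up to the error in estimating the entropies. Our constants are linear in the condition number and exponential in the squared field bound, and examples show that both forms of dependence are necessary.

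## 1. Introduction

Variational inference (VI) replaces an intractable posterior by the nearest member of a tractable family in Kullback–Leibler (KL) divergence. Mean-field VI makes all latent variables independent, while structured VI keeps the dependence within chosen groups. Shao, Gu and Yu (2026) model each group by a tensor-product spline, fit it with the importance-weighted autoencoder (IWAE) bound of Burda et al. (2016), and select the groups by greedy merging.

Their error bounds assume that the posterior factorizes exactly over the groups. Otherwise an error remains however many knots are used. Three questions then arise. Which property of the posterior determines this error? Does a nearly tight IWAE bound certify that it is small? Can one find a grouping that nearly minimizes it?

Outside the Gaussian case, the general bounds on this error that we know of are one-sided. Some use the complexity of the gradient of the log-density (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019; Augeri, 2021). Others use norms of an interaction matrix (Jain et al., 2019; Eldan, 2020). For strongly log-concave targets, Lacker et al. (2024) bound the error by the expected squared mixed derivatives of the log-density. Such bounds can be far from the truth: adding $\sin(nz_1)\sin(nz_2)/(4n^2)$ to a standard Gaussian potential produces mixed derivatives of order one and an error of order at most $n^{-4}$. Related work describes approximate product structure in transportation distance (Austin, 2020) or in typical marginals (Arnese and Lacker, 2026).

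In this paper, we compare the error with the largest overlap $\int\sqrt{pr}$ between the posterior and a factorized density $r$. Overlap is a weak notion of closeness. A density can have overlap close to one with $p$ and infinite KL divergence from it. For smooth posteriors with bounded local fields, we show that the existence of a factorized density with overlap $e^{-\delta}$ nevertheless implies the existence of another with KL error $O(\delta)$, for every $\delta>0$ and in every dimension.

Our contributions are as follows. All of them assume a log-posterior with Lipschitz gradient and finite fourth moments.

1. We characterize the error by the best overlap, up to a dimension-free factor, under either bounded local fields or Talagrand's inequality (Theorem 4.2). The first case requires no convexity or functional inequality for the posterior.
2. Under either condition, we bound the error by the mutual information between random halves (Theorem 4.3) and compare it with the best IWAE gap for every number of importance samples (Theorem 4.4). If only the full conditionals satisfy Talagrand's inequality, we bound it by the dual total correlation.
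3. Under Talagrand's inequality, we prove a dimension-free oracle inequality for selecting groups of bounded size from estimated entropies (Theorem 5.1).
4. We show that the form of the constants cannot be improved (Proposition 6.1).

Section 2 gives the background. Section 3 constructs the approximation, and Section 4 states its properties. Section 5 treats structure identification, and Section 6 gives examples. The proofs are in the Supplement.

## 2. Background

### 2.1. Variational Inference

Fix the data, and let $p$ be the posterior density of $Z\in\mathbb R^J$. Let $\mathbb G=\{\mathcal G_1,\dots,\mathcal G_M\}$ be a partition of $\{1,\dots,J\}$. We write $z_m$ for the variables in group $m$, $z_{-m}$ for the others, and $z_S=(z_m)_{m\in S}$. Let $\mathcal Q_{\mathbb G}$ be the set of densities of the form $\prod_m q_m(z_m)$. The *structural error* is
$$\Delta(\mathbb G)=\inf_{q\in\mathcal Q_{\mathbb G}}\mathrm{KL}(q\|p).$$
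It equals the gap between the log evidence and the best evidence lower bound (ELBO). With $T$ independent draws $z^{(i)}\sim q$, the gap of the IWAE bound and its optimal value are
$$\delta_T(q)=-\mathbb E\log\frac1T\sum_{i=1}^T\frac{p(z^{(i)})}{q(z^{(i)})},\qquad \Delta_T(\mathbb G)=\inf_{q\in\mathcal Q_{\mathbb G}}\delta_T(q).$$
Jensen's inequality gives $0\le\Delta_T\le\Delta$. We omit $\mathbb G$ when it is fixed. The letters $C$ and $c$ denote positive universal constants.

**Remark 2.1.** For a continuous positive $p$, the best KL error of the spline family of Shao et al. (2026) tends to $\Delta$ as the number of knots grows. To see this, take $q$ with finite divergence and condition each factor on $\{|z_m|\le n,\ q_m(z_m)\le n\}$. The divergence converges as $n\to\infty$ by dominated convergence. Each truncated factor is an $L^1$ limit, on a fixed cube, of uniformly bounded spline densities with nonnegative coefficients, obtained by mollifying and applying Schoenberg's operator. The divergence converges along this sequence too.

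### 2.2. Dependence among Latent Variables

Let $D_{1/2}(r,p)=-2\log\int\sqrt{pr}$ be the Rényi divergence of order $1/2$. The *overlap exponent* is
$$\mathcal R(\mathbb G)=\inf_{r\in\mathcal Q_{\mathbb G}}D_{1/2}(r,p).$$
We use the identity (van Erven and Harremoës, 2014)
$$D_{1/2}(r,p)=\min_\nu\{\mathrm{KL}(\nu\|p)+\mathrm{KL}(\nu\|r)\},\tag{1}$$
in which the minimum is attained at $\nu\propto\sqrt{pr}$.

For a law $\nu$, let $\bar\nu$ be the product of its group marginals. Its total correlation is $\mathrm{TC}(\nu)=\mathrm{KL}(\nu\|\bar\nu)$, which is at most $\mathrm{KL}(\nu\|r)$ for every $r\in\mathcal Q_{\mathbb G}$. We write $\mathrm{TC}$ or $\mathrm{TC}(\mathbb G)$ for $\mathrm{TC}(p)$. Taking $\nu=r$ and $\nu=p$ in (1) gives
$$\mathcal R\le\min(\Delta,\mathrm{TC}).\tag{2}$$

Let $h$ denote differential entropy and $I$ mutual information. For $Z\sim p$, define the random-half information and the dual total correlation by
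$$\mathcal I=2^{-M}\sum_{S\subset\{1,\dots,M\}}I(Z_S;Z_{S^c}),\qquad \mathrm{DTC}=h(Z)-\sum_m h(Z_m\mid Z_{-m}).$$

### 2.3. Transport Inequalities

Let $W_2$ be the quadratic Wasserstein distance. A law $\mu$ with finite second moments satisfies Talagrand's inequality $\mathrm T_2(\alpha)$ if $W_2^2(\rho,\mu)\le(2/\alpha)\mathrm{KL}(\rho\|\mu)$ for all $\rho$. The following facts are standard (Gozlan and Léonard, 2010).

- Every $\alpha$-strongly log-concave law satisfies $\mathrm T_2(\alpha)$.
- The inequality passes to marginals and to products with the same $\alpha$.
- A $K$-Lipschitz image satisfies $\mathrm T_2(\alpha/K^2)$.

**Lemma 2.2** (Brigati and Pedrotti, 2024, Theorem 1.4). *Let $v$ be $\lambda$-strongly convex and let $u$ be $L$-Lipschitz on $\mathbb R^d$. The density proportional to $e^{-v-u}$ is the image of the standard Gaussian under a map with Lipschitz constant $\lambda^{-1/2}\exp\{L^2/(2\lambda)+2L/\sqrt\lambda\}$. It therefore satisfies $\mathrm T_2(\alpha)$ with*
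$$\alpha=\lambda\exp(-L^2/\lambda-4L/\sqrt\lambda).\tag{3}$$

For a law $\nu$ and a factorized law $\mu$, define the conditional transport cost
$$\omega^2(\nu,\mu)=\max_{S\subset\{1,\dots,M\}}\mathbb E_\nu\,W_2^2\big(\nu(Z_{S^c}\in\cdot\mid Z_S),\ \mu_{S^c}\big).$$
The choice $S=\emptyset$ shows that $W_2(\nu,\mu)\le\omega(\nu,\mu)$.

## 3. Posterior Approximation by a Separable Diffusion

Suppose that $\nabla\log p$ is $\beta$-Lipschitz. We convert any $\mu\in\mathcal Q_{\mathbb G}$ with finite second moments into a new factorized density $q^\mu$.

**Observation process.** For $Z\sim\rho$ and an independent Brownian motion $B$, let $Y_t=tZ+B_t$. Write $\rho_t$ for the law of $Y_t$, and put $a_t^\rho(y)=\mathbb E[Z\mid Y_t=y]$. Then
$$dY_t=a_t^\rho(Y_t)\,dt+d\widetilde B_t,\qquad Y_t/t\to Z\ \text{almost surely},\tag{4}$$
where $\widetilde B$ is a Brownian motion in the filtration of $Y$. This is the stochastic localization of Eldan (2013), in the form described by El Alaoui and Montanari (2022).

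**Separable drift.** Call a map $u:\mathbb R^J\to\mathbb R^J$ *separable* if each $u_m(y)$ depends only on $y_m$. The construction has three steps.

1. Set $t_0=2\beta$ and draw $\widehat Y_{t_0}\sim\mu_{t_0}$.
2. For $t\ge t_0$, solve $d\widehat Y_t=g_t(\widehat Y_t)\,dt+d\widetilde B_t$, where
$$g_{t,m}(y_m)=\int a^p_{t,m}(y_m,y_{-m})\,\mu_{t,-m}(dy_{-m}).$$
3. Let $q^\mu$ be the law of $\lim_{t\to\infty}\widehat Y_t/t$.

The groups start independent and evolve independently, so $q^\mu$ factorizes. Averaging a drift over the other coordinates is the idea behind the independent projections of Lacker (2023). Here the average is taken against the fixed curve $\mu_t$, and the diffusion starts only once the law of $Z$ given $Y_t$ is strongly log-concave. Multimodality of $p$ then affects only the cost of the initial law.

## 4. Properties of the Structural Error

### 4.1. Dimension-Free Error Bounds

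We always assume (A1). Conditions (A2)–(A4) are alternatives, and each result says which one it uses.

- **(A1)** $p=e^{-V}$ has finite fourth moments, and $\nabla V$ is $\beta$-Lipschitz on $\mathbb R^J$.
- **(A2)** *Bounded local fields.* $V(z)=\sum_mV_m(z_m)+U(z)$, where each $V_m$ is $\lambda$-strongly convex and $U$ is $L$-Lipschitz in $z_m$ for every $m$ and $z_{-m}$. In this case $\alpha$ is defined by (3).
- **(A3)** $p$ satisfies $\mathrm T_2(\alpha)$.
- **(A4)** Every full conditional $p(z_m\mid z_{-m})$ satisfies $\mathrm T_2(\alpha)$.

Throughout, $\kappa=1+\beta/\alpha$.

**Remark.** Condition (A2) allows interactions of any fixed strength. An example is a standard Gaussian prior with $U(z)=-\theta(\sum_j\tanh z_j)^2/(2J)$, which has two separate phases when $\theta$ is large.

Bounded supports are also covered, because $\Delta$, $\Delta_T$, $\mathcal R$ and $\mathcal I$ are invariant under coordinatewise changes of variables. Consider a density proportional to $e^{-u}$ on $[0,1]^J$, with $|\partial_ju|\le L_0$ and $\|\nabla^2u\|_{\rm op}\le\beta_0$. For groups of size at most $b$, the probit transformation gives (A1) and (A2) with $\lambda=1$, $L=L_0\sqrt b$ and $\beta=1+\beta_0+L_0$.

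The basic estimate needs only (A1).

**Lemma 4.1.** *Assume (A1), and let $\mu\in\mathcal Q_{\mathbb G}$ have finite second moments. Then $q^\mu$ is well defined and belongs to $\mathcal Q_{\mathbb G}$. For any law $\nu$ with finite second moments, put $\mathcal E=\mathrm{KL}(\nu\|p)+\mathrm{TC}(\nu)+\beta\omega^2(\nu,\mu)$. Then*
$$\mathrm{KL}(q^\mu\|p)\le800\,\mathcal E,\qquad \mathrm{KL}(p\|q^\mu)\le800\,\{\mathcal E+\beta W_2^2(\nu,p)\}.$$

Our main result is part (b) of the next theorem.

**Theorem 4.2.** *Assume (A1).*

*(a) If every factor of $\mu\in\mathcal Q_{\mathbb G}$ satisfies $\mathrm T_2(\alpha)$, then $\mathrm{KL}(q^\mu\|p)\le1600\,\kappa\,D_{1/2}(\mu,p)$.*

*(b) Under (A2),*
$$\mathcal R\le\Delta\le1600\,\kappa\,\mathcal R.$$

*(c) Under (A3), both $\mathrm{KL}(q^{\bar p}\|p)$ and $\mathrm{KL}(p\|q^{\bar p})$ are at most $4800\,\kappa\mathcal R$. In particular, $\Delta$ and $\mathrm{TC}$ both lie in $[\mathcal R,\,4800\,\kappa\mathcal R]$.*

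**Remark.** The bounds have no additive term, so they apply at every scale. Consider a sequence of posteriors satisfying (A1) and (A2) with fixed $\beta,\lambda,L$.

- $\Delta\to0$ if and only if the total variation distance from $p$ to $\mathcal Q_{\mathbb G}$ tends to zero.
- $\Delta$ is bounded if and only if this distance stays bounded away from one.
- $\Delta=o(J)$, the usual criterion for validity of a mean-field approximation, if and only if some factorized density has overlap $e^{-o(J)}$ with $p$.

Mixtures are covered as well. If a mixture of $K$ factorized densities has overlap $\varrho$ with $p$, then one component has overlap at least $\varrho/\sqrt K$, so $\Delta\le C\kappa\log(K/\varrho^2)$. The classical $\log K$ bound of Jaakkola and Jordan (1998) requires the mixture to be accurate in KL divergence.

The overlap exponent can in turn be bounded by measures of dependence that involve no optimization.

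**Theorem 4.3.** *Assume (A1).*

*(a) Under (A2) or (A3), $\Delta\le C\kappa\,\mathcal I$. Under (A3), also $\mathcal I\le C\kappa\,\Delta$.*

*(b) Under (A4), $\Delta\le C\kappa\,\mathrm{DTC}$.*

For a Gaussian posterior, $\Delta=\mathrm{DTC}$ exactly. Part (b) extends one side of this identity, in particular to every posterior satisfying (A1) that is uniformly strongly log-concave in each group separately.

### 4.2. Importance Weighting

**Theorem 4.4.** *Assume (A1), and (A2) or (A3). For every $T\ge1$,*
$$\Delta_T\le\Delta\le C\kappa\,\{\Delta_T+\log(1+256\,T\Delta_T)\}.\tag{5}$$
*Consequently,*
$$\Delta_T\ge\min\Big\{\frac{c\Delta}{\kappa},\ \frac{e^{c\Delta/\kappa}-1}{256\,T}\Big\}.$$
*Under (A3), conversely, $\Delta_T\le1$ whenever $\log T\ge C\kappa(\Delta+1)$.*

Thus a small IWAE gap certifies that the family contains an accurate KL approximation, although this need not be the fitted proposal itself. Exponential sample requirements are known for a given proposal (Chatterjee and Diaconis, 2018; Daudel et al., 2023). Theorem 4.4 shows that choosing the factorized proposal specifically for the IWAE bound does not avoid them.

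## 5. Structure Identification

Suppose that (A1) holds and that a collection of candidate partitions satisfies (A2) with common $\lambda$ and $L$. Let $\Delta^*$ be their smallest structural error. By (5), the candidate with the best optimized IWAE bound has structural error at most $C\kappa\{\Delta^*+\log(1+256T\Delta^*)\}$.

The collection $\mathfrak G_b$ of all partitions with groups of size at most $b$ is too large to enumerate. In the spirit of Chow and Liu (1968), we search it using marginal entropies. In this section, $Z_G$ denotes the coordinates in $G\subset\{1,\dots,J\}$. Suppose that estimates satisfy $|\hat h(G)-h(Z_G)|\le\eta$ for all $|G|\le b$, where $\eta>0$.

1. Start from the partition $\mathbb G_0$ into singletons.
2. A move chooses a set $G$ with $|G|\le b$, removes its elements from their current groups, and makes $G$ a new group.
3. Make any move that lowers $\sum_m\hat h(\mathcal G_m)$ by more than $\eta$. When there is none, return the current partition $\widehat{\mathbb G}$.

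Each step examines at most $J^b$ moves. Gupta et al. (2019) use local moves of this kind for graph partitioning.

**Theorem 5.1.** *Under (A1), the search stops after at most $2J+\mathrm{TC}(\mathbb G_0)/\eta$ moves, and*
$$\mathrm{TC}(\widehat{\mathbb G})\le(1+b^2)\min_{\mathbb G\in\mathfrak G_b}\mathrm{TC}(\mathbb G)+(2b+2)J\eta.$$
*If (A3) also holds, then*
$$\Delta(\widehat{\mathbb G})\le C\kappa^2b^2\min_{\mathbb G\in\mathfrak G_b}\Delta(\mathbb G)+C\kappa bJ\eta.$$

## 6. Examples

### 6.1. Sharpness of the Constants

**Proposition 6.1.** *Let all groups be singletons.*

*(a) For every $\theta>0$, there is a posterior satisfying (A1) and (A3) with $\kappa=2+\theta$, $\mathcal R\le1$ and $\Delta\ge\theta/32-1$.*

*(b) For every sufficiently large $L$, there is a posterior satisfying (A1) and (A2) with $\lambda=1$, $\beta\le L^2$, $\mathcal R\le L^2$ and $\Delta\ge c\,e^{L^2/64}$.*

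The linear factor $\kappa$ in Theorem 4.2(c) is therefore optimal, and the constant in Theorem 4.2(b) must be exponential in $L^2$.

### 6.2. Greedy Merging

Let $J=b=3$ and $V=|z|^2/2+\frac14\sin z_1\sin z_2\sin z_3+\text{const}$. This potential is strongly convex. Write $\gamma$ for the standard Gaussian in any dimension. For $q=q_{12}\otimes q_3$,
$$\mathrm{KL}(q\|p)-\mathrm{KL}(\gamma\|p)=\mathrm{KL}(q\|\gamma)+\tfrac14\,\mathbb E_q[\sin z_1\sin z_2]\;\mathbb E_q[\sin z_3]\ge\tfrac34\,\mathrm{KL}(q\|\gamma),$$
by Pinsker's inequality applied to each factor. By symmetry, $\gamma$ is the unique ELBO optimum for the singletons and after every merge of two variables.

A procedure that merges two groups at a time, and continues only when a score of this optimum improves, therefore stops with positive error. The optimal error in $\mathfrak G_3$ is zero. Such a procedure cannot satisfy the oracle inequality of Theorem 5.1.

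## 7. Discussion

For smooth posteriors with bounded local fields, optimizing the KL divergence over a factorized family and optimizing the overlap give the same value up to a dimension-free factor. The result concerns the best value in the family. It does not say that a numerical optimizer will reach that value when the posterior is multimodal, and the numerical constants have not been optimized.

Two questions remain open. We do not know whether (A1) and (A4) suffice for the two-sided comparison of $\Delta$ with $\mathcal R$. Also, the oracle inequality for $\Delta$ in Theorem 5.1 uses (A3), and an efficient search with the same guarantee under (A2) would need a different idea.

## 8. Significance Statement

A grouping of latent variables is useful only if little is lost by ignoring the dependence between groups. For a class of smooth posteriors that includes multimodal ones, this paper determines that loss up to a factor that does not grow with the number of variables. It also quantifies how far importance weighting can conceal a poor grouping.

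## References

Altschuler, J. M. and Chewi, S. (2023). Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520.

Arnese, M. and Lacker, D. (2026). Approximate independence of typical marginals of high-dimensional probability measures. arXiv:2611.07460.

Augeri, F. (2021). A transportation approach to the mean-field approximation. *Probab. Theory Related Fields* 180.

Austin, T. (2019). The structure of low-complexity Gibbs measures on product spaces. *Ann. Probab.* 47.

Austin, T. (2020). Multi-variate correlation and mixtures of product measures. *Kybernetika* 56.

Brigati, G. and Pedrotti, F. (2024). Heat flow, log-concavity, and Lipschitz transport maps. arXiv:2404.15205.

Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* 299.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

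Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory* 14.

Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders. *J. Mach. Learn. Res.* 24.

Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. *NeurIPS*.

El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* 28.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

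Gozlan, N. and Léonard, C. (2010). Transport inequalities. A survey. *Markov Process. Related Fields* 16.

Gupta, A., Lee, E., Li, J., Manurangsi, P. and Włodarczyk, M. (2019). Losing treewidth by separating subsets. *SODA*.

Jaakkola, T. S. and Jordan, M. I. (1998). Improving the mean field approximation via the use of mixture distributions. In *Learning in Graphical Models*.

Jain, V., Koehler, F. and Risteski, A. (2019). Mean-field approximation, convex hierarchies, and the optimality of correlation rounding. *STOC*.

Lacker, D. (2023). Independent projections of diffusions. arXiv:2309.13332.

Lacker, D., Mukherjee, S. and Yeung, L. C. (2024). Mean field approximations via log-concavity. *Int. Math. Res. Not.*

Shao, Y., Gu, Z. and Yu, S. (2026). Structured nonparametric variational inference for dependent latent modeling. arXiv:2606.15458.

van Erven, T. and Harremoës, P. (2014). Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inform. Theory* 60.

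Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56.

Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Trans. Inform. Theory* 44.

---

# Supplement

## A. Additional Lemmas and Proof Details

Under (A1), integrating the quadratic upper bound for $V$ around any point gives $p\le(\beta/2\pi)^{J/2}$. Together with the moment assumption, this makes $h(Z)$ finite. Every marginal entropy is then finite: it is bounded above through the second moments, and bounded below by subadditivity.

### A.1. Proof of Lemma 4.1

The first lemma replaces a separable map with no regularity by a Lipschitz separable map. Its proof uses a random bipartition, as in classical decoupling arguments.

**Lemma A.1.** *Let $\nu$ and $\mu$ have finite second moments, with $\mu$ factorized. Let $F:\mathbb R^J\to\mathbb R^J$ be $\ell$-Lipschitz, and put $(\Pi F)_m(y_m)=\int F_m(y_m,y_{-m})\,\mu_{-m}(dy_{-m})$. Then $\Pi F$ is $\ell$-Lipschitz, and for every measurable separable map $u$,*
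$$\|F-\Pi F\|_{L^2(\nu)}\le2\|F-u\|_{L^2(\nu)}+6\ell\,\omega(\nu,\mu).$$

*Proof.* Each $(\Pi F)_m$ is $\ell$-Lipschitz in $y_m$, and summing squares gives the first claim. Write $\omega=\omega(\nu,\mu)$. We repeatedly use the fact that the $L^2$ norms of an $\ell$-Lipschitz map under two laws differ by at most $\ell$ times their $W_2$ distance.

For a set $S$ of groups, let
$$v_S(y_S)=\inf_{e}\|F_S(y_S,\cdot)-e\|_{L^2(\mu_{S^c})},$$
where $e$ ranges over constant vectors. This function is $\ell$-Lipschitz. By separability we may choose $e=u_S(y_S)$, which gives
$$v_S(y_S)\le\|F_S(y_S,\cdot)-u_S(y_S)\|_{L^2(\nu(\cdot\mid y_S))}+\ell\,W_2\big(\nu(\cdot\mid y_S),\mu_{S^c}\big).$$
Take the $L^2(\nu_S)$ norm, and then pass from $\nu_S$ to $\mu_S$. This yields
$$\|v_S\|_{L^2(\mu)}\le\|F-u\|_{L^2(\nu)}+2\ell\omega.$$

Let $F_m=\sum_AF_{m,A}$ be the orthogonal Hoeffding decomposition under $\mu$, indexed by sets $A$ of groups. With norms in $L^2(\mu)$,
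$$\|F-\Pi F\|^2=\sum_m\sum_{A\not\subset\{m\}}\|F_{m,A}\|^2,\qquad\|v_S\|^2=\sum_{m\in S}\sum_{A\not\subset S}\|F_{m,A}\|^2.$$
If $A\not\subset\{m\}$ and $S$ is uniformly random, then $m\in S$ and $A\not\subset S$ with probability at least $1/4$. Hence $\|F-\Pi F\|_{L^2(\mu)}\le2\max_S\|v_S\|_{L^2(\mu)}$. Passing from $\mu$ to $\nu$ costs at most $2\ell\omega$, since $F-\Pi F$ is $2\ell$-Lipschitz. ∎

*Proof of Lemma 4.1.* We may assume $\mathcal E<\infty$. This holds for $\nu=p$, so the argument also proves that $q^\mu$ always exists. Put
$$k=\sqrt{2\,\mathrm{KL}(\nu\|p)},\qquad\tau=\sqrt{2\,\mathrm{TC}(\nu)},\qquad\omega=\omega(\nu,\mu).$$
For a time-dependent map $f$, write $\|f\|_\rho^2=\int_{t_0}^\infty\|f_t\|^2_{L^2(\rho_t)}\,dt$.

Girsanov's theorem for (4), combined with data processing, gives the mismatched estimation bound (Verdú, 2010)
$$\|a^\nu-a^\rho\|_\nu^2\le2\,\mathrm{KL}(\nu\|\rho)$$
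for laws with finite second moments. In particular,
$$\|a^\nu-a^p\|_\nu\le k,\qquad\|a^p-a^{\bar\nu}\|_\nu\le k+\tau.\tag{6}$$

*Step 1: regularity of the drift.* The Jacobian of $a^p_t$ at $y$ is the covariance matrix of the density proportional to $\exp\{-V(z)+y\cdot z-t|z|^2/2\}$. For $t>\beta$, the Cramér–Rao and Brascamp–Lieb inequalities place its eigenvalues in $[(t+\beta)^{-1},(t-\beta)^{-1}]$. Hence
$$a^p_t(y)=c_ty+F_t(y),\qquad c_t=\frac t{t^2-\beta^2},\qquad\operatorname{Lip}(F_t)\le\ell_t:=\frac\beta{t^2-\beta^2}.$$
For $t\ge t_0=2\beta$ we have $\ell_t\le4\beta/(3t^2)$, so
$$\int_{t_0}^\infty t^2\ell_t^2\,dt\le\beta.\tag{7}$$

Let $\Pi_t$ be the operator of Lemma A.1 for $\mu_t$. Then $g_t(y)=c_ty+\Pi_tF_t(y)$ is $(t-\beta)^{-1}$-Lipschitz, and $g_t(0)$ is locally bounded in $t$. The equation for $\widehat Y$ therefore has a unique strong solution. The residual
$$N_t=a_t^p-g_t=F_t-\Pi_tF_t$$
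is $2\ell_t$-Lipschitz.

*Step 2: the residual under $\nu$.* We claim that $\omega(\nu_t,\mu_t)\le t\omega$. Given $S$, conditional optimal couplings provide $Z\sim\nu$ and $Z'\sim\mu_{S^c}$ such that $Z'$ is independent of $Z_S$ and $\mathbb E|Z_{S^c}-Z'|^2\le\omega^2$. Take $B$ independent of both. Then $tZ'+B_{t,S^c}$ has law $\mu_{t,S^c}$, is independent of $Y_{t,S}$, and is within $t\omega$ of $Y_{t,S^c}$ in $L^2$. This proves the claim.

The map $u(y)=a_t^{\bar\nu}(y)-c_ty$ is separable because $\bar\nu$ factorizes. Apply Lemma A.1 at each time, and use (6) and (7):
$$\|N\|_\nu\le2k+2\tau+6\sqrt\beta\,\omega.\tag{8}$$

*Step 3: the residual along $\widehat Y$.* Let $Y$ be the observation process of $\nu$. Using independent extra randomness, couple $\widehat Y_{t_0}\sim\mu_{t_0}$ to $Y_{t_0}$ within $t_0\omega$ in $L^2$. Drive $\widehat Y$ by the subsequent increments of the Brownian motion in (4). These increments are independent of $\widehat Y_{t_0}$, so $\widehat Y$ has the law specified in Section 3.

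The difference $D_t=\widehat Y_t-Y_t$ satisfies
$$\dot D_t=g_t(\widehat Y_t)-g_t(Y_t)+e_t(Y_t),\qquad e_t=g_t-a^\nu_t,$$
and $\|e\|_\nu\le\|N\|_\nu+k$ by (6). Grönwall's inequality gives
$$\frac{|D_t|}{t-\beta}\le\frac{|D_{t_0}|}{\beta}+\int_{t_0}^t\frac{|e_s(Y_s)|}{s-\beta}\,ds.$$
By the Cauchy–Schwarz inequality, $\|D_t\|_{L^2}\le t\,(2\omega+\beta^{-1/2}\|e\|_\nu)$. The Lipschitz bound on $N_t$, together with (7) and (8), now yields
$$\Big(\int_{t_0}^\infty\mathbb E|N_t(\widehat Y_t)|^2dt\Big)^{1/2}\le\|N\|_\nu+4\sqrt\beta\,\omega+2\|e\|_\nu\le8k+6\tau+22\sqrt\beta\,\omega.\tag{9}$$

*Step 4: the initial law.* We use a shift argument as in Altschuler and Chewi (2023). Let $(Z,Z')$ be an optimal coupling of $\nu$ and $\mu$, and let $X\sim p$. Compare the law of $(Z,\,t_0Z'+B_{t_0})$ with that of $(X,\,t_0X+B_{t_0})$. The chain rule, convexity of the divergence, and projection on the second component give
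$$\mathrm{KL}(\mu_{t_0}\|p_{t_0})\le\mathrm{KL}(\nu\|p)+\frac{t_0}2W_2^2(\nu,\mu)\le\mathrm{KL}(\nu\|p)+\beta\omega^2.\tag{10}$$

*Step 5: conclusion.* Let $\widehat{\mathbb P}$ and $\mathbb P$ be the laws on $[t_0,\infty)$ of $\widehat Y$ and of the observation process of $p$. Both drifts are Lipschitz. Apply Girsanov's theorem on finite intervals and let the horizon increase. By (9) and (10),
$$\begin{aligned}\mathrm{KL}(\widehat{\mathbb P}\|\mathbb P)&=\mathrm{KL}(\mu_{t_0}\|p_{t_0})+\frac12\int_{t_0}^\infty\mathbb E|N_t(\widehat Y_t)|^2dt\\&\le193\,\mathrm{KL}(\nu\|p)+108\,\mathrm{TC}(\nu)+727\,\beta\omega^2.\end{aligned}$$
In particular $\widehat{\mathbb P}\ll\mathbb P$, so $\widehat Y_t/t$ converges almost surely. The groups of the limit are independent. Data processing gives the first inequality of the lemma and shows that $q^\mu$ has a density.

In the other direction,
$$\mathrm{KL}(p\|q^\mu)\le\mathrm{KL}(\mathbb P\|\widehat{\mathbb P})=\mathrm{KL}(p_{t_0}\|\mu_{t_0})+\tfrac12\|N\|_p^2.$$
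Put $w=W_2(\nu,p)$. By convexity, the first term is at most $\beta W_2^2(p,\mu)\le\beta(w+\omega)^2$. Since $W_2(\nu_t,p_t)\le tw$, (7) gives $\|N\|_p\le\|N\|_\nu+2\sqrt\beta\,w$. The second inequality follows from (8). ∎

### A.2. Proof of Theorem 4.2

**Lemma A.2.** *If every factor of $\mu$ satisfies $\mathrm T_2(\alpha)$, then*
$$\omega^2(\nu,\mu)\le\frac2\alpha\mathrm{KL}(\nu\|\mu),\qquad\omega(\nu,\mu)\le\Big\{\sum_mW_2^2(\nu_m,\mu_m)\Big\}^{1/2}+\Big\{\frac2\alpha\mathrm{TC}(\nu)\Big\}^{1/2},$$
*where $\nu_m$ and $\mu_m$ denote group marginals.*

*Proof.* Each $\mu_{S^c}$ satisfies $\mathrm T_2(\alpha)$. The chain rule gives $\mathbb E\,\mathrm{KL}(\nu(\cdot\mid Z_S)\|\mu_{S^c})\le\mathrm{KL}(\nu\|\mu)$, which proves the first bound.

For the second, generate $\widetilde Z_m$ from $Z_m$ by an optimal transport kernel from $\nu_m$ to $\mu_m$, independently over $m$. The kernel $Z\mapsto(Z_S,\widetilde Z_{S^c})$ sends $\bar\nu$ to $\bar\nu_S\otimes\mu_{S^c}$. For $Z\sim\nu$, data processing and the chain rule give
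$$\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\widetilde Z_{S^c}\mid Z_S)\,\|\,\mu_{S^c}\big)\le\mathrm{TC}(\nu).$$
Apply $\mathrm T_2(\alpha)$ and the triangle inequality conditionally on $Z_S$, and use $\mathbb E|Z-\widetilde Z|^2=\sum_mW_2^2(\nu_m,\mu_m)$. ∎

*Proof of Theorem 4.2.* The lower bounds are (2). Every density $\nu\propto\sqrt{pr}$ has finite second moments, by the Cauchy–Schwarz inequality and (A1).

(a) Take $\nu\propto\sqrt{p\mu}$. By Lemma A.2 and (1),
$$\mathcal E\le\mathrm{KL}(\nu\|p)+(1+2\beta/\alpha)\,\mathrm{KL}(\nu\|\mu)\le2\kappa\,D_{1/2}(\mu,p).$$
Now apply Lemma 4.1.

(b) Let $r\in\mathcal Q_{\mathbb G}$, fix $m$, and set
$$f_m(z_m)=\int\sqrt{p(z)\,r_{-m}(z_{-m})}\,dz_{-m}.$$
This function is positive, and $f_m^2$ is bounded by the marginal density of $Z_m$. By the Cauchy–Schwarz inequality, replacing $r_m$ with $f_m^2/\int f_m^2$ does not decrease the overlap.

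Under (A2), $e^{V_m/2}f_m$ is an integral of $e^{-U/2}$ against a positive measure that does not depend on $z_m$. Its logarithm is therefore $L/2$-Lipschitz. By Lemma 2.2, the new factor satisfies $\mathrm T_2(\alpha)$.

Updating $m=1,\dots,M$ in turn produces $\mu\in\mathcal Q_{\mathbb G}$ whose factors all satisfy $\mathrm T_2(\alpha)$, with $D_{1/2}(\mu,p)\le D_{1/2}(r,p)$. Apply (a) and take the infimum over $r$.

(c) The factors of $\mu=\bar p$ satisfy $\mathrm T_2(\alpha)$. Let $r\in\mathcal Q_{\mathbb G}$ and $\nu\propto\sqrt{pr}$. Then
$$\sum_mW_2^2(\nu_m,p_m)\le W_2^2(\nu,p)\le\frac2\alpha\mathrm{KL}(\nu\|p).$$
Lemma A.2 gives $\omega^2(\nu,\bar p)\le(4/\alpha)\{\mathrm{KL}(\nu\|p)+\mathrm{TC}(\nu)\}$. Hence $\mathcal E+\beta W_2^2(\nu,p)\le6\kappa D_{1/2}(r,p)$. Since $q^{\bar p}$ does not depend on $r$, we can apply Lemma 4.1 and take the infimum. Finally, $\mathrm{TC}\le\mathrm{KL}(p\|q^{\bar p})$. ∎

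### A.3. Proof of Theorem 4.3

We condition on random subsets, as in Austin (2020), and use conditionally independent copies, as in Zhang and Yeung (1998).

*An entropy profile.* Let $A_\theta$ contain each group independently with probability $\theta$, and put
$$\varphi(\theta)=\sum_m\mathbb E\,h(Z_m\mid Z_{A_\theta\setminus\{m\}}).$$
This function is nonincreasing and is the derivative of the polynomial $\theta\mapsto\mathbb E\,h(Z_{A_\theta})$. Therefore
$$h(Z)=\int_0^1\varphi,\qquad\mathrm{DTC}=\int_0^1\{\varphi-\varphi(1)\},\qquad\mathcal I=\int_0^{1/2}\varphi-\int_{1/2}^1\varphi=\int_0^1|\varphi-\varphi(\tfrac12)|.$$
It follows that
$$\varphi(\tfrac12)-h(Z)\le\mathcal I\le\mathrm{DTC}.\tag{11}$$

Let $\xi$ be an auxiliary random variable, and let $r_\xi$ be a factorized density depending on $\xi$. In (1), choose $\nu$ to be the conditional law of $Z$ given $\xi$. Averaging gives
$$\mathbb E\,D_{1/2}(r_\xi,p)\le2I(Z;\xi)-h(Z)-\mathbb E\log r_\xi(Z).\tag{12}$$

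(a) Fix $S$. Conditionally on $Z$, draw independently $\xi_1\sim p(z_{S^c}\mid Z_S)$ and $\xi_2\sim p(z_S\mid Z_{S^c})$. Both $(Z_S,\xi_1)$ and $(\xi_2,Z_{S^c})$ have law $p$. Mutual information is subadditive over conditionally independent observations, so $\xi=(\xi_1,\xi_2)$ satisfies $I(Z;\xi)\le2I(Z_S;Z_{S^c})$. Set
$$r_\xi(z)=\prod_{m\in S}p(z_m\mid z_{S^c}=\xi_1)\prod_{m\notin S}p(z_m\mid z_S=\xi_2).$$
The average of $-\mathbb E\log r_\xi(Z)$ over uniformly random $S$ is $\varphi(1/2)$. By (11) and (12), $\mathcal R\le5\,\mathcal I$, and Theorem 4.2 gives $\Delta\le C\kappa\mathcal I$. Under (A3), we also have $\mathcal I\le\mathrm{TC}\le C\kappa\mathcal R\le C\kappa\Delta$.

(b) We enlarge $\xi$. For $m\in S$, draw the groups in $S\setminus\{m\}$ from their conditional law under $p$ given $z_m=Z_m$ and $z_{S^c}=\xi_1$. Join them with $\xi_1$ to form $\zeta_m$. For $m\notin S$, do the same with $S^c$ and $\xi_2$. All these draws are conditionally independent, and $(Z_m,\zeta_m)\sim p$ for every $m$.

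For $m\in S$,
$$I(Z;\zeta_m\mid\xi_1)=I(Z_m;\zeta_m\mid\xi_1)=h(Z_m\mid Z_{S^c})-h(Z_m\mid Z_{-m}),$$
and the corresponding identity holds for $m\notin S$. Apply subadditivity first to the two sides of the partition and then to the $\zeta_m$ on each side. Averaged over $S$, the enlarged variable satisfies
$$I(Z;\xi)\le2\,\mathcal I+\varphi(\tfrac12)-\varphi(1)\le4\,\mathrm{DTC},$$
by (11).

Take $r_\xi(z)=\prod_mp(z_m\mid z_{-m}=\zeta_m)$. Then $-\mathbb E\log r_\xi(Z)=\varphi(1)=h(Z)-\mathrm{DTC}$. By (12), some realization satisfies $D_{1/2}(r_\xi,p)\le7\,\mathrm{DTC}$. Its factors satisfy $\mathrm T_2(\alpha)$ by (A4), so Theorem 4.2(a) applies. ∎

### A.4. Proof of Theorem 4.4

**Lemma A.3.** *For every density $q$, with $\delta=\delta_T(q)$,*
$$D_{1/2}(q,p)\le\delta+\log(1+256\,T\delta).$$

*Proof.* Put $\varrho=\int\sqrt{pq}$, $w_i=p(z^{(i)})/q(z^{(i)})$ and $\bar w=T^{-1}\sum_iw_i$. Jensen's inequality and subadditivity of the square root give
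$$\delta\ge-2\log\mathbb E\sqrt{\bar w}\ge-2\log(\sqrt T\varrho)=D_{1/2}(q,p)-\log T.$$
This proves the lemma when $\delta\ge1/64$. Assume from now on that $\delta<1/64$.

Let $Q=q^{\otimes T}$. Let $P$ be the law in which one uniformly chosen draw comes from $p$ and the others come from $q$. As in Domke and Sheldon (2018), $\delta=\mathrm{KL}(Q\|P)$. Hence
$$\int\frac{(P-Q)^2}{P+Q}\le2\int(\sqrt P-\sqrt Q)^2\le2\delta.$$

Define the bounded function $f=(p-q)/(q+p/T)$, and let
$$\chi=\int(p-q)f=\int f^2\,(q+p/T),\qquad\Sigma=\sum_if(z^{(i)})-(T-1)\,\mathbb E_qf.$$
Then $\mathbb E_P\Sigma-\mathbb E_Q\Sigma=\chi$, and
$$\mathbb E_P\Sigma^2+\mathbb E_Q\Sigma^2=\mathbb E_pf^2+\mathbb E_qf^2+2(T-1)\operatorname{Var}_qf\le2T\chi.$$
The Cauchy–Schwarz inequality gives $\chi^2\le2\delta\cdot2T\chi$, so $\chi\le4T\delta$.

Suppose that $T\delta\le1/4$. We have $2(1-\varrho)\le\int(p-q)^2/(p+q)\le\chi$, so $\varrho\ge1-2T\delta$. The claim follows because $-2\log(1-2x)\le\log(1+256x)$ on $[0,1/4]$.

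Otherwise, put $K=64T\delta\in[16,T]$. On $\{p>Kq\}$, the integrand defining $\chi$ is at least $Kp/8$. This set therefore has $p$-probability at most $1/2$. Integrating over its complement gives $\varrho\ge1/(2\sqrt K)$, that is, $D_{1/2}(q,p)\le\log(256T\delta)$. ∎

*Proof of Theorem 4.4.* Take the infimum over $q\in\mathcal Q_{\mathbb G}$ in Lemma A.3 and apply Theorem 4.2. This gives (5). One of the two terms in braces is at least $\Delta/(2C\kappa)$, which gives the lower bound on $\Delta_T$.

Under (A3), take $q=q^{\bar p}$, and let $K\le C\kappa\Delta$ bound both divergences between $q$ and $p$. Put $w=p/q$ and $\Lambda=e^{4(K+1)}$. Since $\mathbb E_p(\log w)_+\le K+1$, we have $p(w>\Lambda)\le1/4$. Under $q$, the variable $w\mathbf 1\{w\le\Lambda\}$ thus has mean at least $3/4$ and second moment at most $\Lambda$.

For $T\ge6$, Chebyshev's inequality bounds the probability of $\{\sum_{i\ge2}w_i<T/2\}$ by $64\Lambda/T$. This event is independent of $w_1$. On it we use $\bar w\ge w_1/T$, and off it we use $\bar w\ge1/2$. Therefore
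$$\delta_T(q)\le\log2+\frac{64\Lambda}T(\log T+K),$$
which is at most $1$ when $\log T\ge C(K+1)$. ∎

### A.5. Proof of Theorem 5.1

The estimated objective starts at no more than $h(Z)+\mathrm{TC}(\mathbb G_0)+J\eta$ and is never below $h(Z)-J\eta$. This bounds the number of moves.

Fix $\mathbb G\in\mathfrak G_b$. We write $G$ for its groups and $P$ for those of $\widehat{\mathbb G}$. The move defined by $G$ involves at most $2b+1$ entropies, so termination implies
$$h(Z_G)-\sum_Ph(Z_{P\cap G}\mid Z_{P\setminus G})\ge-(2b+2)\eta.$$
Sum over $G$ and use $h(Z_P)\le\sum_Gh(Z_{P\cap G})$. This gives
$$\mathrm{TC}(\widehat{\mathbb G})\le\mathrm{TC}(\mathbb G)+\sum_P\sum_GI(Z_{P\cap G};Z_{P\setminus G})+(2b+2)J\eta.\tag{13}$$

Let $\tau_P=\sum_Gh(Z_{P\cap G})-h(Z_P)$. For each $P$, the inner sum in (13) has at most $b$ nonzero terms, and each is at most $\tau_P$.

Order the groups of $\mathbb G$, and let $G^-$ be the union of those before $G$. By the chain rule and data processing,
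$$\tau_P=\sum_GI(Z_{P\cap G};Z_{P\cap G^-})\le\sum_{G:\,G\cap P\ne\emptyset}I(Z_G;Z_{G^-}).$$
Each $G$ meets at most $b$ groups $P$, and $\sum_GI(Z_G;Z_{G^-})=\mathrm{TC}(\mathbb G)$. Hence $\sum_P\tau_P\le b\,\mathrm{TC}(\mathbb G)$, which proves the first inequality.

Under (A3), Theorem 4.2(c) gives $\Delta(\widehat{\mathbb G})\le C\kappa\,\mathrm{TC}(\widehat{\mathbb G})$ and $\mathrm{TC}(\mathbb G)\le C\kappa\,\Delta(\mathbb G)$. The second inequality follows. ∎

### A.6. Proof of Proposition 6.1

Both examples have the form $p=re^{-u}/\mathcal Z$, with $r$ factorized and $u\ge0$. For such a density,
$$\mathcal R\le\mathrm{KL}(p\|r)\le-\log\mathcal Z,\qquad\mathrm{KL}(q\|p)=\mathrm{KL}(q\|r)+\mathbb E_qu+\log\mathcal Z.\tag{14}$$

(a) Take $J\ge\theta$, $r=\gamma$, $s=J^{-1/2}\sum_jz_j$ and $u=\frac\theta2(|s|-\frac12)_+^2$. Then $p$ is $1$-strongly log-concave and $\beta=1+\theta$. Also $\mathcal Z\ge\gamma(|s|\le1/2)>e^{-1}$, so $\mathcal R\le1$.

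Let $q$ be factorized with finite divergence. Put $v=\operatorname{Var}_q(s)$, the average coordinate variance. If $v\le9/16$, then
$$\mathrm{KL}(q\|\gamma)\ge\tfrac J2(v-1-\log v)\ge J/15\ge\theta/32.$$
If $v>9/16$, then $\|(|s|-\frac12)_+\|_{L^2(q)}\ge1/4$, so $\mathbb E_qu\ge\theta/32$. Now apply (14).

(b) Put $a=L/4$, and let $J$ be the largest even integer not exceeding $e^{a^2/2}$. Let $r=r_0^{\otimes J}$, where
$$r_0=\tfrac12N(-a,1)+\tfrac12N(a,1),\qquad r_0(z)=\gamma(z)\,e^{-a^2/2}\cosh(az).$$
Define
$$s=\sum_j\tanh(az_j),\qquad n=\sum_j\operatorname{sech}^2(az_j),\qquad u=\sqrt{1+s^2+n^2}.$$

The function $U=u-\sum_j\log\cosh(az_j)$ satisfies $|\partial_jU|\le4a=L$, so (A2) holds with $\lambda=1$. We also have $|\nabla s|^2+|\nabla n|^2\le5a^2n\le5a^2u$. The Hessians of $s$ and $n$ are diagonal, with entries bounded by $2a^2$. The Hessian of $u$ with respect to $(s,n)$ has norm at most $1/u$. Hence $\|\nabla^2u\|_{\rm op}\le9a^2$, and we may take $\beta=1+10a^2\le L^2$.

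Under $r$, the signs of the coordinates are independent of their absolute values, and $\mathbb E_rn\le Je^{-a^2/2}\le1$. The signs sum to zero with probability at least $(2J)^{-1/2}$. On this event $|s|\le n$, because $1-|\tanh|\le\operatorname{sech}^2$, and therefore $u\le1+2n$. Jensen's inequality gives $\mathcal Z\ge e^{-3}(2J)^{-1/2}$. Thus
$$\mathcal R\le-\log\mathcal Z\le4+a^2/4\le L^2.$$

Let $q$ be factorized with $\mathrm{KL}(q\|r)\le J/100$. By Pinsker's inequality, at least half of its factors are within total variation distance $1/10$ of $r_0$. For $a\ge2$, each such factor gives probability at least $1/3$ to each of $\{az_j\ge1\}$ and $\{az_j\le-1\}$. Hence $\operatorname{Var}_q(s)\ge cJ$.

The summands of $s$ are bounded and independent, so its fourth central moment is at most $CJ^2$. Hölder's inequality then gives
$$\mathbb E_qu\ge\mathbb E_q|s|\ge\tfrac12\mathbb E_q|s-\mathbb E_qs|\ge c\sqrt J.$$
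By (14), $\Delta\ge\min(J/100,\,c\sqrt J)-4-a^2/4$. For large $L$, this is at least $c\,e^{a^2/4}=c\,e^{L^2/64}$. ∎
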